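# How Much Noise Do Two Exact Cuboids Require? An Asymptotically Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two cuboids of a data cube are public, any other cuboid can be released under pure generic differential privacy with Laplace noise of scale $\lambda=2m/\epsilon$, where $2m$ is the generic sensitivity of the base cuboid. We prove that this noise is asymptotically optimal, including the leading constant, among all algorithms and for every even convex loss. The bound applies when the released cuboid keeps many values, compared with $\max\{1,\epsilon\}$, of the dimensions specific to each exact cuboid. It holds near every table whose counts exceed a large constant multiple of $\lambda$. For the base cuboid and worst-case squared error, we also determine exactly when Laplace noise followed by least-squares consistency is asymptotically optimal.

## 1. INTRODUCTION

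Differential privacy [8] hides the effect of one record. Exact counts that are already public can weaken this protection, so Kifer and Machanavajjhala [16] proposed to hide every minimal change that preserves those counts. The manuscript [3] develops this *generic differential privacy* for data cubes. For two exact cuboids it computes the sensitivity $2m$, adds Laplace noise of scale $2m/\epsilon$, and restores consistency by least squares.

The parameter $m$ is a product of cardinalities, so this noise can be very large. A sensitivity calculation shows only that it suffices. There is reason to hope for less: a minimal change touches at most two cells in each row and column, and the $L^1$ sensitivity ignores this structure.

We show that, for large cuboids with large counts, the structure cannot be exploited. For example, take $m\times m$ tables with exact row and column sums, fix $\epsilon$, and let $m$ grow. The best worst-case mean squared error per cell is then $(8-o(1))m^2/\epsilon^2$, which is what Laplace noise gives. Biased, correlated and data-dependent algorithms are all covered.

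**Organization.** Section 2 fixes notation, and Section 3 states the lower bound. Its proof has a combinatorial part (Section 4) and an analytic part (Section 5), which are combined in Section 6. Section 7 determines when the complete algorithm of [3] can be improved by a constant factor. Related work is in Section 8 and conclusions are in Section 9.

## 2. BACKGROUND AND NOTATIONS

### 2.1 Data Cubes

We identify a table $T$ with its *base cuboid* $C_{\mathsf{base}}$, the array of nonnegative integer counts indexed by all dimensions. A *cuboid* $C$ keeps a set $[C]$ of dimensions and sums over the others. The *size* of a set of dimensions is the product of their cardinalities, and the empty set has size 1.

The background knowledge is a pair of exact cuboids $\mathcal Q=\{C_1,C_2\}$. It divides the dimensions into four groups.

| Dimensions | A joint value is called a | Size |
|---|---|---|
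| $[C_1]-[C_2]$ | row | $m$ |
| $[C_2]-[C_1]$ | column | $n$ |
| $[C_1]\cap[C_2]$ | slice | $t$ |
| all others | free value | $w$ |

Thus $\mathcal Q$ gives the row sums and column sums of every slice. We assume $m\le n$. A single exact cuboid is the case $C_1=C_2$.

### 2.2 Generic Differential Privacy

We use the worst-case induced neighbors of [3, 16].

**Definition 2.1.** *Two distinct tables with the same exact cuboids are* neighbors *if no third table with these exact cuboids lies between them in every cell. An algorithm $\mathcal K$ is* $\epsilon$-private *subject to $\mathcal Q$ if $\Pr[\mathcal K(T)\in S]\le e^\epsilon\Pr[\mathcal K(T')\in S]$ for all neighbors $T,T'$ and all events $S$.*

Let $\operatorname{dist}$ be the distance in the graph of neighbors. The output probabilities on $T$ and $T'$ differ by a factor of at most $e^{\epsilon\operatorname{dist}(T,T')}$.

Within a slice, represent adding one to a base cell by a *positive arc* from its row to its column. Represent subtracting one by a *negative arc* in the opposite direction. A multiset of arcs preserves $\mathcal Q$ exactly when it is *balanced*, meaning that in-degree equals out-degree at every vertex.

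A simple directed cycle has no proper nonempty balanced subset. Applying one therefore moves a table by distance at most one, provided that the counts stay nonnegative. Conversely, neighbors differ by such a cycle, and the $L^1$ sensitivity of $C_{\mathsf{base}}$ is $2m$ [3, Lemma 4.2].

Throughout, $\lambda=2m/\epsilon$, and $Y$ is a random variable with density $\frac12e^{-|y|}$. Adding an independent copy of $\lambda Y$ to every cell of any one cuboid is $\epsilon$-private. We write $v^\pm=\max\{\pm v,0\}$.

## 3. NECESSARY NOISE IN TABLES

For a released cuboid $C$, put
$$a=\operatorname{size}([C]\cap([C_1]-[C_2])),\quad b=\operatorname{size}([C]\cap([C_2]-[C_1])),\quad D=\operatorname{size}([C]).$$
Let $\mathsf c_T(e)$ be the count of a cell $e\in C$ in table $T$. A *loss* is an even convex function $\ell:\mathbb R\to[0,\infty)$. When errors are measured in units of $\lambda$, Laplace noise has expected loss $\mathrm E[\ell(Y)]$ per cell.

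**Theorem 3.1.** *For every loss $\ell$ and every real $\theta<\mathrm E[\ell(Y)]$, there is a constant $B=B(\ell,\theta)$ with the following property. Suppose that*

*(i) $\min\{a,b\}\ge B\max\{1,\epsilon\}$; or*

*(ii) $C=C_{\mathsf{base}}$, $mw\ge B$ and $m\ge B\epsilon$.*

*Let $T_0$ be any table whose base counts are all at least $B\lambda$. Let $\mathcal K$ be any algorithm that is $\epsilon$-private subject to $\mathcal Q$ and outputs real estimates of the cells of $C$. Then some table $T$, with the same exact cuboids as $T_0$ and with $\|T-T_0\|_\infty\le B\lambda$, satisfies*
$$\Pr\left[\frac1D\sum_{e\in C}\ell\left(\frac{\mathcal K(T)_e-\mathsf c_T(e)}{\lambda}\right)\le\theta\right]\le e^{-D/B}.$$

**Example 3.1.** Fix $\epsilon$ and let $\min\{a,b\}\to\infty$. With $\ell(x)=x^2$, the optimal worst-case mean squared error per cell is $(8-o(1))m^2/\epsilon^2$. With $\ell(x)=|x|$, the optimal worst-case mean absolute error is $(2-o(1))m/\epsilon$. This holds even if $a$ and $b$ are far smaller than $m$, so releasing such a coarser cuboid saves no noise per cell. It also applies to directed multigraphs on $m$ nodes, with loops allowed and all in-degrees and out-degrees public.

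The theorem is trivial for constant $\ell$. From now on $\ell$ is nonconstant, so $\ell(x)\to\infty$ as $|x|\to\infty$.

## 4. DISTANCES BETWEEN TABLES

A change that adds $\Delta$ records to some row, and removes $\Delta$ from other cells of that row, needs at least $\Delta$ steps. We show that about $\Delta$ steps suffice when the change has no short cycles.

**Lemma 4.1.** *Let $P_+$ and $P_-$ be nonnegative integer arrays on one slice, with $P_-\le T$. Suppose that they have the same row sums and the same column sums, all at most $\Delta$. Regard them as positive and negative arcs, and put $T'=T+P_+-P_-$.*

*(i) We have $\operatorname{dist}(T,T')\le2\Delta$.*

*(ii) If every directed cycle has at least $L$ positive arcs, then $\operatorname{dist}(T,T')\le(1+2/L)\Delta+8$.*

*Proof.* We may take $\Delta$ to be an integer. Add loops to make all in-degrees and out-degrees equal to $\Delta$, apply König's edge-coloring theorem, and discard the loops. This splits the arcs into at most $\Delta$ families, each consisting of vertex-disjoint simple cycles.

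Consider a family of $k$ cycles, and mark one positive arc $i_s\to j_s$ in its $s$-th cycle. Replace the marked arcs by positive *connectors* $i_s\to j_{s+1}$, with indices modulo $k$ and arbitrary free values. The result is one simple cycle, which we call the *merged cycle*. Adding the marked arcs and subtracting the connectors is also one simple cycle.

These two steps together apply the family. They subtract only units of $P_-$ and connectors already added, so the counts stay nonnegative. This proves (i).

For (ii), we choose the marks so that each vertex meets at most $\Delta/L+4$ of them, using the rounding method of Beck and Fiala [4]. Spread weight 1 evenly over the positive arcs of each cycle. Each vertex then meets weight at most $\Delta/L$.

Suppose that $f>0$ weights are fractional. We hold fixed the total of each cycle containing a fractional weight, and the total at each vertex meeting at least five fractional weights. Each such cycle contains at least two fractional weights, so there are at most $f/2+2f/5<f$ equations. We can therefore move the fractional weights until one more reaches 0 or 1.

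Repeat until all weights are integral, and mark the arcs of weight 1. The total at a vertex changes only after it meets at most four fractional weights, so it grows by at most 4.

Now apply only the merged cycles, in at most $\Delta$ steps. Let $A$ be the array of marked arcs and $A'$ the array of connectors. We reach the table $T'-A+A'$, which is at least $A'$ in every cell. The arrays $A$ and $A'$ have the same row and column sums, all at most $\Delta/L+4$. By (i), at most $2\Delta/L+8$ further steps reach $T'$. $\square$

**Example 4.1.** Some condition on cycles is needed in (ii). Let $m=n\ge4$ be even, let $w=1$, and repeat $m/2$ disjoint 4-cycles $\Delta$ times. A simple cycle contains at most $3m/2$ of their $2m$ arcs. The distance is therefore at least $4\Delta/3$.

## 5. NECESSARY NOISE IN BLOCKS

This section proves a lower bound that does not refer to data cubes. Let $\mathcal E$ be a set of $N$ cells, partitioned into $q\times q$ *blocks*. A *line* is a row or a column of one block. An array on $\mathcal E$ is *$R$-regular* if it is nonnegative and integral and every line sums to $R$. Let $\mathcal Y_M$ be the set of integer arrays with entries in $[-M,M]$ and all line sums zero.

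**Proposition 5.1.** *Let $0<\theta_0<\mathrm E[\ell(Y)]$. There are $\kappa_0,\zeta\in(0,1]$ and positive integers $q,M$, depending only on $\ell$ and $\theta_0$, such that the following holds for every $\mathcal E$ and every $\kappa\in[\kappa_0/2,\kappa_0]$.*

*Let $(\mu_y)_{y\in\mathcal Y_M}$ be probability distributions on $\mathbb R^{\mathcal E}$. Suppose that*
$$\mu_y\le\exp\big((2\kappa R/q+\zeta)N\big)\,\mu_{y'}\tag{1}$$
*whenever $y'-y$ is a difference of two $R$-regular arrays with $R\le q$. Then some $y\in\mathcal Y_M$ satisfies*
$$\Pr_{o\sim\mu_y}\Big[\sum_{e\in\mathcal E}\ell(\kappa y_e-o_e)\le\theta_0N\Big]\le e^{-\zeta N}.$$

The idea is to take an input that an output estimates too well and push its cells randomly outward. The inputs reached will be more numerous than the factor in (1) can compensate for.

The difficulty is that (1) charges for the most heavily used line, while the errors may be distributed very unevenly. Section 5.1 finds a good push for one cell at arbitrary prices. Section 5.2 balances the lines, and Section 5.3 does the counting.

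Fix $\theta_1$ with $\theta_0<\theta_1<\mathrm E[\ell(Y)]$, and put $\eta=\min\{1/2,(\theta_1-\theta_0)/10\}$.

### 5.1 One Cell

Each cell lies on two lines. Each line will set one price for moving up and another for moving down.

**Lemma 5.2.** *There are $\sigma>0$ and a partition of $[0,\infty)$ into finitely many intervals with the following property. For each $u=(u_+,u'_+,u_-,u'_-)\in[0,\infty)^4$ there is a $C^1$ function $V_u$, whose derivative has compact support, such that*
$$V_u'-\beta_+V_u^+-\beta_-V_u^-\ \ge\ \theta_1-\sigma(\beta_++\beta_--2)-\ell\tag{2}$$
*on $\mathbb R$, where $\beta_\pm=u_\pm+u'_\pm$. The function $V_u$ depends only on the intervals containing the four entries of $u$.*

*Proof.* For $k\ge2$, the function $\ell_0(x)=(1-1/k)\inf_v\{\ell(v)+k|x-v|\}$ is a nonconstant Lipschitz loss. It increases to $\ell$ as $k$ grows, and $\ell-\ell_0\ge\ell/k$. Fix $k$ so that $\mathrm E[\ell_0(Y)]>\theta_1$.

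The function $\psi(s)=\mathrm E[\ell_0(2Y/s)]$ is convex and strictly decreasing for $s>0$. Choose $\sigma>0$ with $\psi(s)\ge\psi(2)-\sigma(s-2)$ for all $s>0$.

*An exact solution.* Let $\alpha_+,\alpha_->0$, and let $X,X'$ be independent exponential variables of mean 1. The functions $F_\pm(x)=\mathrm E[\ell_0(x\pm\alpha_\pm X)]$ are convex and Lipschitz, and they satisfy $\pm\alpha_\pm F_\pm'=F_\pm-\ell_0$. Put
$$H(x)=\mathrm E[\ell_0(x+\alpha_+X-\alpha_-X')]=\frac{\alpha_+F_+(x)+\alpha_-F_-(x)}{\alpha_++\alpha_-}.$$
Let $H$ attain its minimum $h$ at $x_0$. Since $H'=(F_+-F_-)/(\alpha_++\alpha_-)$, we have $F_+(x_0)=F_-(x_0)=h$. Jensen's inequality gives
$$h\ge\max\{\ell_0(x_0+\alpha_+),\ \ell_0(x_0-\alpha_-)\}\ge\ell_0(x_0),$$
and hence $F_+'(x_0)\ge0\ge F_-'(x_0)$.

Define $U=\alpha_+(F_+-h)$ on $[x_0,\infty)$ and $U=-\alpha_-(F_--h)$ on $(-\infty,x_0]$. This function is $C^1$ and nondecreasing, vanishes at $x_0$, and has a bounded derivative. It satisfies
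$$U'-U^+/\alpha_+-U^-/\alpha_-=h-\ell_0.$$

To bound $h$, exchange $X$ and $X'$ and use evenness to get $h=\mathrm E[\ell_0(-x_0+\alpha_-X-\alpha_+X')]$. Average this with the original expression. Since $X-X'$ is distributed as $Y$, convexity gives
$$h\ge\mathrm E\Big[\ell_0\Big(\frac{\alpha_++\alpha_-}{2}\,Y\Big)\Big]\ge\psi(1/\alpha_++1/\alpha_-).$$

*Truncation.* Take a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ that equals 1 on the bounded set where $\ell-\ell_0\le\sup U'$. Put $V(x)=\int_{x_0}^x\chi U'$. Then $V^\pm\le U^\pm$ and $V'\ge U'-(\ell-\ell_0)$, so
$$V'-V^+/\alpha_+-V^-/\alpha_-\ge\psi(1/\alpha_++1/\alpha_-)-\ell.\tag{3}$$

*Rounding.* Choose $\tau>0$ with $4\sigma\tau\le\psi(2)-\theta_1$. Partition $[0,\infty)$ into finitely many intervals of length $\tau$ and a last interval that begins beyond $2+\theta_1/\sigma$.

If an entry of $u$ lies in the last interval, the right side of (2) is nonpositive, and we take $V_u=0$. Otherwise, round each entry up to the right endpoint of its interval, and let $1/\alpha_\pm$ be the resulting value of $\beta_\pm$. Then $\beta_\pm\le1/\alpha_\pm\le\beta_\pm+2\tau$, and (3) implies (2). $\square$

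### 5.2 Balancing the Lines

Let $J$ be the number of intervals in Lemma 5.2. Only finitely many functions $V_u$ occur, so some $W\ge1$ bounds all $|V_u|$ and $|V_u'|$.

A *rule* $\phi=(\phi_+,\phi_-)$ is a convex combination of the pairs $(V_u^+,V_u^-)$. Write $\dot\phi=(\phi_+-\phi_-)'$. A *plan* assigns a rule $\phi^e$ to each cell $e$. At a point $x\in\mathbb R^{\mathcal E}$, its *gain* $\Gamma$ and its *loads* on a line $I$ are
$$\Gamma=\frac1N\sum_e\dot\phi^e(x_e),\qquad\Lambda_{I,\pm}=\frac1q\sum_{e\in I}\phi^e_\pm(x_e).$$
Let $\Lambda$ be the largest load.

**Lemma 5.3.** *For all sufficiently large $q$, independently of $N$, there is a set $\Phi$ of at most $J^{4\lceil\sqrt q\rceil N/q}$ plans with the following property. Whenever $\sum_e\ell(x_e)\le\theta_0N$, some plan in $\Phi$ has $\Gamma-2\Lambda\ge7\eta$ at $x$.*

*Proof.* Given prices $u_{I,\pm}\ge0$, assign to each cell the pair $(V_u^+,V_u^-)$, where $u$ lists the four prices of its two lines. Call the result a *basic plan*. Basic plans have at most $J^{4q}$ different restrictions to a block.

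Fix $x$ and consider a finite zero-sum game. The maximizer chooses a basic plan, the minimizer chooses a signed line $(I,\pm)$, and the payoff is $\Gamma-2\Lambda_{I,\pm}$.

Against a mixed strategy $\nu$ of the minimizer, use the prices $u_{I,\pm}=2N\nu(I,\pm)/q$. Let $\beta^e_\pm$ be the resulting sums at cell $e$. Then $\sum_e(\beta^e_++\beta^e_-)=2N$, and by (2) the expected payoff is
$$\frac1N\sum_e\big(\dot\phi^e-\beta^e_+\phi^e_+-\beta^e_-\phi^e_-\big)(x_e)\ge\theta_1-\theta_0\ge10\eta.$$
By the minimax theorem, some distribution on basic plans has a mean plan with $\Gamma-2\Lambda\ge10\eta$.

We now make this distribution sparse by sampling, as in [2, 18]. In one block, average $k=\lceil\sqrt q\rceil$ independent samples from it. By Hoeffding's inequality, the probability that one of the block's $4q$ loads rises by more than $\eta$, or that its average gain falls by more than $\eta$, is at most $(4q+1)e^{-k\eta^2/(2W^2)}$. This is less than 1 for large $q$.

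Choose a successful sample in every block. The resulting plan has $\Gamma-2\Lambda\ge7\eta$. Let $\Phi$ consist of all plans that are, on each block, averages of $k$ basic plans. There are at most $(J^{4qk})^{N/q^2}$ of them. $\square$

### 5.3 Counting Inputs

*Proof of Proposition 5.1.* Put $\delta=1/(2W)$. Choose $0<\kappa_0\le\eta/W$ such that every rule satisfies $|\dot\phi(x)-\dot\phi(x')|\le\eta$ whenever $|x-x'|\le2\kappa_0$. Put $\zeta=\delta\kappa_0\eta/4$. Take $q$ large enough for Lemma 5.3 and for
$$4q\,e^{-2q\delta^2\eta^2}\le\tfrac12,\qquad 2^{1/q^2}\,J^{4\lceil\sqrt q\rceil/q}\,(q+1)^{4/q}\le e^\zeta.\tag{4}$$

Let $M$ be a positive multiple of $q$ with $(2M+1)^{q/M}\le e^\zeta$. Since $|\mathcal Y_0|=1$ and $|\mathcal Y_M|\le(2M+1)^N$, some $M'\in\{0,q,\dots,M-q\}$ satisfies
$$|\mathcal Y_{M'+q}|\le e^{\zeta N}|\mathcal Y_{M'}|.\tag{5}$$

The finitely many $\mu_y$ have densities with respect to their sum, and these densities obey (1) almost everywhere. Fix an output $o$ where they do, and let $p(y)$ be the density of $\mu_y$ at $o$. Call $y\in\mathcal Y_{M'}$ *accurate* if $x=\kappa y-o$ satisfies $\sum_e\ell(x_e)\le\theta_0N$. We will show that
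$$\sum_{y\text{ accurate}}p(y)\le e^{-2\zeta N}\sum_{y'\in\mathcal Y_{M'+q}}p(y').\tag{6}$$

*Random pushes.* A rule $\phi$ defines transition probabilities on $\mathbb R$ by
$$\pi(x,x+\kappa)=\delta\phi_+(x+\kappa/2),\qquad\pi(x,x-\kappa)=\delta\phi_-(x-\kappa/2),$$
with the remaining probability on staying at $x$. Write $V=\phi_+-\phi_-$. For any target $\tilde x$,
$$\sum_x\pi(x,\tilde x)=1-\delta\big(V(\tilde x+\kappa/2)-V(\tilde x-\kappa/2)\big)=1-\delta\kappa\dot\phi(\xi)$$
for some $\xi$ within $\kappa/2$ of $\tilde x$. Each of the three possible sources $x$ has $\dot\phi(x)-\eta\le\dot\phi(\xi)$. Since $(1-s)e^s\le1$,
$$\sum_x\pi(x,\tilde x)\,e^{\delta\kappa(\dot\phi(x)-\eta)}\le1.\tag{7}$$

Given a plan $\phi$, apply these transitions independently to the cells of $x=\kappa y-o$. This replaces $y$ by $y+z$ for a random $z\in\{0,\pm1\}^{\mathcal E}$. Define
$$\omega_\phi(y,y+z)=\Pr[z]\,e^{\delta\kappa N(\Gamma-\eta)},$$
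where $\Gamma$ is evaluated at $x$. Multiplying (7) over the cells gives
$$\sum_{y\in\mathbb Z^{\mathcal E}}\omega_\phi(y,\tilde y)\le1\quad\text{for every plan }\phi\text{ and every }\tilde y\in\mathbb Z^{\mathcal E}.\tag{8}$$

*Restoring the line sums.* For each accurate $y$, choose a plan $\phi(y)\in\Phi$ by Lemma 5.3. Put $R=\lfloor\delta q(\Lambda+2\eta)\rfloor$, which is at most $q$. Call $z$ *tame* if all line sums of $z^+$ and $z^-$ are at most $R$.

The functions $\phi_\pm$ are $W$-Lipschitz, so each of these line sums has mean at most $\delta q(\Lambda+\eta)$. By Hoeffding's inequality and (4), each block meets the requirement with probability at least $1/2$. Blocks are independent, so $z$ is tame with probability at least $2^{-N/q^2}$.

For every list of row and column sums in $\{0,\dots,q\}$ with equal totals, fix one nonnegative integer $q\times q$ matrix having these sums. For tame $z$, use these matrices in each block to complete $z^\pm$ to $R$-regular arrays $z^\pm+A_\pm$. Then
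$$y'=y+z+(A_+-A_-)\in\mathcal Y_{M'+q}.$$
Over all $y$ and $z$, the correction $A_+-A_-$ takes at most $(q+1)^{4N/q}$ values.

*Double counting.* By (1), $p(y')\ge p(y)\exp(-\delta\kappa N(2\Lambda+4\eta)-\zeta N)$. Also $\delta\kappa(\Gamma-2\Lambda-5\eta)\ge2\delta\kappa\eta\ge4\zeta$. So every accurate $y$ satisfies
$$\sum_{z\text{ tame}}\omega_{\phi(y)}(y,y+z)\,p(y')\ge2^{-N/q^2}e^{3\zeta N}p(y).$$

Sum this over accurate $y$, and group the terms on the left by the plan, the correction and $y'$. Within a group, $y+z$ is fixed, so (8) bounds the total weight by 1. The left side is therefore at most $|\Phi|(q+1)^{4N/q}\sum_{y'}p(y')$. Together with (4), this proves (6).

Finally, integrate (6) over $o$ and use (5). Averaged over $y\in\mathcal Y_{M'}$, the probability in the proposition is at most $e^{-\zeta N}$. $\square$

## 6. FROM BLOCKS TO CUBOIDS

It remains to place blocks in the released cuboid so that privacy implies (1).

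*Proof of Theorem 3.1.* It suffices to treat (i) and the following case:

(ii′) $C=C_{\mathsf{base}}$, $w\ge B$ and $m\ge B\epsilon$.

Indeed, (ii) with $B^2$ in place of $B$ implies (i) or (ii′), and increasing $B$ only weakens the theorem.

Choose $\theta_0$ with $\max\{\theta,0\}<\theta_0<\mathrm E[\ell(Y)]$, and take the constants of Proposition 5.1. Put $G=\lfloor\kappa_0\lambda\rfloor$ and $\kappa=G/\lambda$. In both cases $\lambda\ge2B$, so $\kappa\in[\kappa_0/2,\kappa_0]$ for large $B$.

*Lifting to base cells.* Fix arbitrary values for the slice dimensions and free dimensions that $C$ omits. The base cells with these values under any one cell of $C$ form a $g\times g'$ grid, where $g=m/a$ and $g'=n/b$. Place $G$ units in this grid, the $s$-th at position $(s\bmod g,\ s\bmod g')$. This pattern has row sums at most $G/g+1$ and column sums at most $G/g'+1$.

For an integer array $y$ on a set $\mathcal E$ of cells of $C$, let $\bar y$ put $y_e$ times this pattern under each $e\in\mathcal E$. Set $T_y=T_0+\bar y$.

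For the blocks chosen below and $y\in\mathcal Y_M$, the table $T_y$ has the same exact cuboids as $T_0$, because $y$ has zero line sums. Take $B\ge M+q$. Then $\|T_y-T_0\|_\infty\le B\lambda$, and every count of $T_y$ is at least $Gq$. In particular, $\bar P\le T_y$ for every $R$-regular $P$ with $R\le q$.

Let $y'-y=P_+-P_-$ as in (1). We claim that
$$\epsilon\operatorname{dist}(T_y,T_{y'})\le(2\kappa R/q+\zeta)N.\tag{9}$$

*Case (i).* Suppose $C$ has $t'$ slices and $w'$ free values, so that it consists of $t'w'$ matrices of shape $a\times b$. Let $L$ be a large integer. Discard fewer than $qL$ rows and fewer than $qL$ columns, the same ones in each matrix, to make both side lengths multiples of $qL$. Tile the rest with blocks. Then $N\ge(1-2qL/B)D$.

Give the block in position $(i,j)$ the *class* $j-i\bmod L$. For each slice and each class $c$, pair the part of $\bar P_+$ in class $c$ with the part of $\bar P_-$ in class $c+1$. By regularity, the two parts have the same row sums and the same column sums. Since $m\le n$, these sums are at most
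$$\Delta=\frac{Rw'}{qL}\Big(\frac{abG}{m}+\max\{a,b\}\Big).$$

A positive arc followed by a negative arc lowers the block row index by 1 modulo $L$. Every directed cycle therefore has at least $L$ positive arcs. Apply Lemma 4.1(ii) to the $t'L$ pairs in turn, which is allowed because $\bar P_-\le T_y$. Using $\epsilon G/m=2\kappa$ and $\epsilon/\min\{a,b\}\le1/B$, we get
$$\epsilon\operatorname{dist}(T_y,T_{y'})\le D\Big[\Big(1+\frac2L\Big)\Big(\frac{2\kappa R}{q}+\frac1B\Big)+\frac{8L}{B}\Big].$$
Since $\kappa R/q\le1$, choosing first $L$ and then $B$ large gives (9).

*Case (ii′).* For each slice, row and column, arrange all but fewer than $q^2$ of the $w$ cells into blocks. Then $N\ge(1-q^2/B)D$. At each slice, row and column, both $\bar P_+$ and $\bar P_-$ have exactly $Z=GRq\lfloor w/q^2\rfloor$ units.

For $0\le s<n$, consider the cycle
$$\text{row }i\ \to\ \text{column }(i+s)\bmod n\ \to\ \text{row }(i+1)\bmod m\qquad(0\le i<m).$$
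It is simple because $m\le n$. Together, these $n$ cycles use each row-column pair once in each direction. Hence the change splits into $tnZ$ simple cycles, and no count becomes negative because $\bar P_-\le T_y$. As $\epsilon tnZ=2\kappa RN/q$, we again obtain (9).

*Conclusion.* Let $\mu_y$ be the distribution of $\big((\mathcal K(T_y)_e-\mathsf c_{T_0}(e))/\lambda\big)_{e\in\mathcal E}$. Privacy and (9) give (1). Since $\mathsf c_{T_y}(e)=\mathsf c_{T_0}(e)+Gy_e$, the normalized error in cell $e$ is $o_e-\kappa y_e$.

For large $B$ we have $\theta D\le\theta_0N$ and $\zeta N\ge D/B$. The cells outside $\mathcal E$ have nonnegative loss, so Proposition 5.1 completes the proof. $\square$

## 7. CONSISTENCY AND OPTIMALITY

The complete algorithm of [3] perturbs the base cuboid and then enforces $\mathcal Q$ by least squares. Let $\Pi$ be the orthogonal projection onto the real arrays whose two exact cuboids vanish, and assume $\Pi\ne0$. The error of that algorithm has mean zero and covariance $2\lambda^2\Pi$. The best possible squared error, relative to that algorithm, is therefore
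$$\rho=\frac{\inf_{\mathcal K}\sup_T\mathrm E\|\mathcal K(T)-T\|_2^2}{2\lambda^2\operatorname{rank}\Pi},$$
where $\mathcal K$ ranges over all algorithms that are $\epsilon$-private subject to $\mathcal Q$.

**Theorem 7.1.** *(i) For every cube with $\Pi\neq0$ and every $\epsilon>0$,*
$$\rho\le\min\Big\{\frac{2mw-1}{2mw+2},\ \Big(2\lambda\sinh\frac1{2\lambda}\Big)^{-2}\Big\}.$$

*(ii) Along any sequence of such cubes and values of $\epsilon$, we have $\rho\to1$ if and only if $mw\to\infty$ and $m/\epsilon\to\infty$.*

*Proof.* For (i), we compute the errors of two known kinds of noise. Each cell of $C_2$ aggregates $r=mw$ base cells, and $r\ge2$ because $\Pi\ne0$. Independently for each such group, add a vector $v$ with density proportional to $e^{-\|v\|_1/\lambda}$ on the hyperplane $\sum_iv_i=0$, as in [12]. On neighboring tables, the outputs lie in the same affine space and have density ratio at most $e^{2m/\lambda}=e^\epsilon$.

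A Laplace variable of scale $\lambda$ is a centered Gaussian of variance $2\lambda^2X_i$, where $X_i$ is exponential with mean 1. Restricting to the hyperplane reweights $(X_1,\dots,X_r)$ by $\Sigma^{-1/2}$, where $\Sigma=\sum_iX_i$. After reweighting, $\Sigma$ is a Gamma variable of shape $r-\frac12$. The vector $(X_i/\Sigma)_i$ remains uniform on the simplex and independent of $\Sigma$. Gaussian conditioning gives
$$\mathrm E\|v\|_2^2=2\lambda^2\,\mathrm E\Big[\Sigma\Big(1-\sum_i(X_i/\Sigma)^2\Big)\Big]=2\lambda^2\Big(r-\frac12\Big)\frac{r-1}{r+1}.$$

By exchangeability, the covariance of $v$ is $2\lambda^2\frac{2r-1}{2r+2}$ times the projection onto the hyperplane. After least squares, the error covariance is $2\lambda^2\frac{2r-1}{2r+2}\Pi$. This is the first bound.

For the second bound, add independent integer noise with probabilities proportional to $e^{-|k|/\lambda}$ [11], and apply least squares. This is $\epsilon$-private, and the noise has variance $2\big(2\sinh\frac1{2\lambda}\big)^{-2}$.

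In (ii), necessity follows from (i). For sufficiency, apply Theorem 3.1(ii) with $\ell(x)=x^2$ and any $\theta\in(0,2)$. The numerator of $\rho$ is eventually at least $\theta\lambda^2D(1-e^{-D/B})$. The denominator is at most $2\lambda^2D$, and $D\ge mw\to\infty$. $\square$

**Example 7.1.** For $2\times n$ tables with exact row and column sums, $\rho\to1/2$ as $n\to\infty$ and $\epsilon\to0$. The upper bound is Theorem 7.1(i).

For the lower bound, regard the first row as a histogram with a known total, and set every column sum equal to that total. An algorithm for the table gives two estimates of the histogram, one from each row. By Theorem 3.1(ii) with $m=1$ and $w=n$, their average has worst-case squared error at least $(8-o(1))n/\epsilon^2$. The squared error on the table is at least twice this, while the algorithm of [3] has error $32(n-1)/\epsilon^2$.

## 8. RELATED WORK

**Privacy with exact counts.** Induced neighbors and the sensitivity of two-dimensional tables are due to Kifer and Machanavajjhala [16]. The extension to two arbitrary cuboids, the cycle description we use, and the algorithm analyzed in Section 7 are from [3]. Blowfish privacy [14] calibrates Laplace noise under more general policies. These calibrations are upper bounds on the error.

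Later work treats public invariants through conditioning [12], privacy within a subspace [9], or correlated Gaussian noise [17]. The closest optimality result we know is that of Cho and Awan [6]. They identify the best $K$-norm mechanism under invariants, in the order given by containment of norm balls, and apply it to tables with exact margins under their own adjacency relation. Theorem 3.1 compares against all algorithms.

**Lower bounds.** The volume and packing arguments of Hardt and Talwar [13] and De [7] give orders of magnitude for many query families, but not leading constants. For a single query, exact optimality results were obtained by Ghosh, Roughgarden and Sundararajan [11] and by Geng and Viswanath [10]. Lemma 5.2 is a dual certificate for an asymmetric version of such a one-dimensional problem. Brenner and Nissim [5] showed that exact universal optimality does not extend to histograms. Our simultaneous optimality for convex losses is asymptotic and minimax, so there is no conflict.

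**Techniques.** Merging cycles by exchanging one arc from each is the patching operation for the traveling salesman problem [15]. Excluding short cycles by labels modulo $L$ comes from work on linear arboricity; see [1]. We also use iterated rounding [4] and sparse strategies for games [2, 18].

## 9. CONCLUSIONS

Under the size conditions of Theorem 3.1, the generic sensitivity of two exact cuboids determines the optimal noise, including its leading constant. For the base cuboid and worst-case squared error, the algorithm of [3] can be improved by a constant factor precisely when $mw$ or $m/\epsilon$ stays bounded.

Our lower bound concerns pure privacy and tables with large counts, and we have not made the constant $B$ explicit. Sharp constants for approximate privacy, for sparse tables, and for general bounded $mw$ are not determined here.
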